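# Hazard rate estimation for left truncated and right censored data when a Markov covariate is measured only at entry

Claude

*Autonomous unpublished manuscript*

**Abstract** Cohort studies often measure a changing covariate once, at entry, although the hazard depends on its current value. We show that left truncation makes this hazard estimable almost at the classical rate. The covariate is a Markov chain with $K\ge2$ states and unknown, bounded, possibly nonsmooth switching rates. Entry and censoring may depend on the current state, and entries in every state must cover the interval of estimation. For Sobolev hazards of integer order $\alpha\ge2$, the minimax mean integrated squared error has exact order $(\ln n/n)^{2\alpha/(2\alpha+1)}$, with no rank condition. The logarithm disappears near a regular model whose states have linearly independent follow-up distributions. There we find the sharp constant and attain it by a data-driven estimator. If the switching rates may also depend on the time and state of entry, the minimax rate slows to $n^{-2\alpha/(3\alpha+1)}$.

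**Keywords** Adaptation · Delayed entry · MISE · Multi-state model · Regression dilution · Sharp minimax · Time-dependent covariate

## 1 Introduction

Consider a lifetime $X^*$ and a covariate $M(x)\in\{1,\dots,K\}$ that changes during life, such as the level of a biomarker. We wish to estimate the hazard rates

$$h_k(x):=\lim_{u\downarrow0}u^{-1}\,\mathbb P\big(X^*\le x+u\mid X^*>x,\ M(x)=k\big),\qquad k=1,\dots,K,$$

under the mean integrated squared error (MISE). The data are left truncated and right censored (LTRC), and $M$ is recorded only at the entry time $T$.

We first recall what is known when the covariate is absent or fully observed. For $K=1$, Efromovich and Chu (2018) found the sharp minimax MISE, extending Efromovich (2016). Its rate is $n^{-2\alpha/(2\alpha+1)}$. On a unit interval, truncation and censoring enter the constant through the coefficient of difficulty

$$\int h(x)/g(x)\,dx, \tag{1}$$

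where $g(x)$ is the probability that a sampled subject is under observation at time $x$. Efromovich (2024) gave a sharp theory for censored data with a time-fixed covariate. Observed covariates are also treated by Nielsen and Linton (1995) and, for streaming data, by Musta and Patilea (2026). Multi-state estimators for prevalent cohorts, such as those of de Uña-Álvarez and Mandel (2018), use observed transitions.

The main application in Efromovich and Chu (2018) leads outside this theory. They ask whether plasma carotene affects the hazard of breast cancer recurrence, and they compare groups formed from a blood sample taken at entry. Carotene levels change, so such groups gradually mix. Epidemiologists know the effect as regression dilution and correct it with repeated measurements (Clarke et al. 1999). With one measurement at delayed entry, Sperrin and Buchan (2013) and Lee and Betensky (2018) use regression models for the hazard and the covariate path. We know of no nonparametric minimax theory for this problem.

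A related literature concerns hidden Markov models. There, past and future observations serve as two proxies for the present state; see Hsu et al. (2012) and, in causal inference, Miao et al. (2018). We borrow this idea. It normally requires a rank condition, and Abraham et al. (2023) show that the minimax risk for emission densities deteriorates polynomially as a hidden Markov model approaches degeneracy. For us a rank condition is a real restriction, because it excludes a covariate that has no effect.

Three questions follow. Can the hazards be estimated at nearly the classical rate, uniformly up to and including the degenerate models? What replaces (1)? How much of the answer is due to the Markov property?

Section 2 defines the model and Sect. 3 answers these questions. Theorems 1 and 3 give the exact global rate, and Theorems 2 and 4 give the sharp local constant, in both cases for $\alpha\ge2$. Theorem 5 treats switching that depends on entry. Section 4 returns to the application, and Sect. 5 contains the proofs.

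## 2 The model

Time runs over $[0,\tau]$. A subject in state $k$ at time $x$ moves to state $l$ with intensity $\gamma_{kl}(x)$, fails with intensity $h_k(x)$, and is censored with intensity $c_k(x)$. These functions are bounded and measurable. A subject who is not yet in the study is enrolled with an intensity that may also depend on $k$ and $x$. Everyone still at risk at $\tau$ is censored.

Subjects who fail or are censored before enrolment leave no record. We observe $n$ independent copies of

$$(T,V,Y,\Delta),\qquad V:=M(T),$$

where $Y$ is the exit time and $\Delta$ indicates failure. No transition of $M$ is observed.

Write $h$ and $c$ for the column vectors of intensities, $\mathbf 1$ for the vector of ones, and $e_k$ for the unit vectors. Let $\Gamma$ have off-diagonal entries $\gamma_{kl}$ and zero row sums. Set

$$A:=\Gamma-\operatorname{diag}(h+c),\qquad \partial_yP(t,y)=P(t,y)A(y),\qquad P(t,t)=\mathrm{Id}.$$

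For an outcome $o=(y,\delta)$, put $r(y,1):=h(y)$ and $r(y,0):=c(y)$ if $y<\tau$, and put $r(\tau,0):=\mathbf 1$. Given $(T,V)=(t,k)$, the density of $(Y,\Delta)$ is the $k$th coordinate of

$$L(t,o):=P(t,y)\,r(o)\,1\{y>t\}. \tag{2}$$

The dominating measure $do$ is Lebesgue measure for each $\delta$, plus a unit mass at $(\tau,0)$.

The density $\nu_k(t)$ of $(T,V)$ is a free nuisance function. Indeed, given $\nu$, solve $p'=pA-\epsilon\nu^\top$ from a positive initial distribution. For small $\epsilon$ the row vector $p$ stays positive, and the enrolment intensities $\epsilon\nu_k/p_k$ produce $\nu$. A *model* is therefore a quadruple $(h,c,\Gamma,\nu)$.

The next lemma is a time-dependent form of the similarity transformations known for aggregated Markov models (Kienker 1989).

**Lemma 1** *Let $(\bar h,\bar c,\bar\Gamma,\nu)$ be a model. Let $S(x)$ be a Lipschitz matrix function with bounded inverse and $S\mathbf 1=\mathbf 1$. Put*

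$$h:=S\bar h,\qquad c:=S\bar c,\qquad A:=S\bar AS^{-1}-S'S^{-1}.$$

*If $h$, $c$ and the off-diagonal entries of $A$ are nonnegative, they define a model with $L(t,o)=S(t)\bar L(t,o)$.*

The hazard changes wherever $S$ acts on it, but the data see $S$ only at entry times. Hence $h$ is in general not identifiable on an interval where nobody enters. Delayed entry is what makes the problem solvable.

## 3 Asymptotic theory

Choose the time unit so that the interval of estimation is $J:=[a,a+1]$, with $a>0$ and $a+1\le\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(J;\mathbb R^K)$. The cosine basis on $J$ is $\varphi_0:=1$, $\varphi_j(x):=\sqrt2\cos(\pi j(x-a))$. The smoothness $\alpha$ is a positive integer, and $K$ is fixed.

For a class $\mathcal C$ of models put

$$\mathcal R_n(\mathcal C):=\inf_{\check h}\sup_{\mathcal C}\mathbb E\|\check h-h\|^2 .$$

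The estimators may use everything that defines the class. In the terminology of Efromovich and Chu (2018), they are dealer estimators.

### 3.1 Lower bounds

Fix $Q,\Lambda>0$ and $0<\nu_*\le1/(K\tau)$. Fix also $0<\varepsilon\le\min(a,1/(4\Lambda))$ with $1/\varepsilon$ an integer. The global class $\mathcal M$ consists of all models such that, for every $k$,

$$\|h^{(\alpha)}\|^2\le Q,\qquad -A_{kk}\le\Lambda\ \text{ on }[0,\tau],\qquad \nu_k\ge\nu_*\ \text{ on }[a-\varepsilon,a+1]. \tag{3}$$

The hazards may vanish, cross or coincide. No nuisance function has to be continuous.

**Theorem 1** *If $K\ge2$ and $\alpha\ge2$, then*

$$\liminf_{n\to\infty}\,(n/\ln n)^{2\alpha/(2\alpha+1)}\,\mathcal R_n(\mathcal M)>0 .$$

To obtain a sharp constant, we localize around an anchor model $(h^0,c^0,\Gamma^0,\nu^0)$.

**Assumption 1** We have $\tau>a+1$, and the anchor is continuous on $[0,\tau]$. All $h_k^0$ and all $\gamma^0_{kl}$, $k\ne l$, are positive. The $c_k^0$ are either all positive or all identically zero. Each $\nu_k^0$ is positive on $J$. The functions $L^0_1(a+1,\cdot),\dots,L^0_K(a+1,\cdot)$ are linearly independent.

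For $K=2$, the last requirement says that the two states have different follow-up distributions at the right end of $J$.

The local class $\mathcal S_n$ consists of the models whose four components are within $1/\ln n$ of the anchor in the supremum norm, with $h=h^0$ outside $J$ and

$$\sum_{j\ge0}(\pi j)^{2\alpha}\Big|\int_J(h-h^0)\varphi_j\Big|^2\le Q. \tag{4}$$

At the anchor, with $p_k:=P(t,x)^\top e_k$ and $0/0:=0$, define

$$F(x):=\sum_{k=1}^K\int_0^x\frac{p_kp_k^\top}{p_k^\top h(x)}\,\nu_k(t)\,dt,\qquad \Phi_k(x):=\int\frac{L(x,o)L(x,o)^\top}{L_k(x,o)}\,do .$$

Both matrices are continuous and positive definite on $J$. For $F$, use $t$ close to $x$. For $\Phi_k$, use the identity $L(x,o)=P(x,a+1)L(a+1,o)$ for $y>a+1$. Put

$$v_k:=h^\top\Phi_k^{-1}h-h_k^2,\qquad \Sigma:=F^{-1}+\operatorname{diag}(v_k/\nu_k),\qquad d:=\int_J\operatorname{tr}\Sigma(x)\,dx. \tag{5}$$

Since $\Phi_ke_k=\mathbf 1$, we also have $v_k=(h-h_k\mathbf 1)^\top\Phi_k^{-1}(h-h_k\mathbf 1)\ge0$. The constant of Pinsker (1980) is

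$$\mathcal P(\alpha,Q):=[Q(2\alpha+1)]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}.$$

**Theorem 2** *Let Assumption 1 hold, $K\ge1$ and $\alpha\ge2$. Then*

$$\mathcal R_n(\mathcal S_n)\ge\mathcal P(\alpha,Q)\,(d/n)^{2\alpha/(2\alpha+1)}(1+o(1)).$$

Four comments are in order.

(i) For $K=1$ we have $F=g/h$ and $v_1=0$, so $d$ reduces to (1).

(ii) The term $F^{-1}$ comes from subjects who *fail* near $x$. The term $v_k/\nu_k$ comes from subjects who *enter* near $x$, and it has no counterpart in (1). The number $v_k$ is a Barankin (1949) bound. It is the least variance, in state $k$, of a function of the later follow-up that is unbiased for the current hazard in every state.

(iii) For $K=2$,

$$v_1(x)=\frac{(h_1(x)-h_2(x))^2}{\int(L_2(x,o)-L_1(x,o))^2/L_1(x,o)\,do}.$$

If the two states become indistinguishable at a time $x_0$, this ratio can behave like $1/(x_0-x)$. That is the source of the logarithm in Theorem 1.

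(iv) Our lower bounds use the freedom of enrolment to depend on the state. If enrolment is known to be unrelated to the state, the upper bounds below remain valid, but we do not claim that they are optimal. We also leave open the analogues of Theorems 1 and 2 for $\alpha=1$.

### 3.2 Rate minimax estimation without a rank condition

By (2), the failure densities of all entrants lie in one $K$-dimensional space. Earlier entrants reveal this space. We use them to express the value of such a density at the entry time through its later values. The expression may be unstable, but a determinant bound will show that this happens in few places.

Divide $J$ into windows $[s,s+\varepsilon)$, which are treated separately. Subjects with $T\in[s-\varepsilon,s)$ form the *pilot sample*. Let $\mathbb F_n$ be the vector of measures whose $k$th coordinate gives the fraction of pilot subjects with $V=k$ who fail in a given set. Put $N:=\lceil(n/\ln n)^{1/(2\alpha+1)}\rceil$. Empty averages are zero.

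*The basic step.* Take a family of disjoint subintervals $I$ of the window. For $i=0,\dots,\alpha-1$, split each $I$ into $N^i$ equal parts. Let $\Pi_i$ map a function or measure to its histogram on these parts, with value zero outside the family. The finest parts are called *bins*. Put $\Pi_{-1}:=0$ and $\hat f_i:=(\Pi_i-\Pi_{i-1})\mathbb F_n$.

Write $y>I$ if $y$ lies to the right of $I$. For $t\in I$ define

$$H_{iI}:=n^{-1}\mathrm{Id}+\int_{y>I}\hat f_i\hat f_i^\top dy,\qquad w_i(t):=H_{iI}^{-1}\hat f_i(t),\qquad \lambda_i(t):=\hat f_i(t)^\top w_i(t),$$

$$b(t,y):=1\{y>I\}\sum_iw_i(t)^\top\hat f_i(y).$$

Let $\tilde h_k(t)$ be the average of $\Delta_l\,b(t,Y_l)$ over the subjects who enter in state $k$ in the bin containing $t$. Call $I$ *good* if $\int_I\lambda_i\le1$ for every $i$.

*The estimator.*

1. Divide the window into $N$ equal cells and each cell into $\alpha$ equal intervals. Apply the basic step, and accept the cells whose intervals are all good.
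2. Divide each remaining cell into $\lceil\ln^2n\rceil$ equal intervals. Apply the basic step to this new family.
3. On each cell, choose the vector polynomial of degree less than $\alpha$ whose averages over the good intervals best fit those of $\tilde h$ in least squares.
4. Truncate its coordinates to $[0,\Lambda]$, and call the result $\check h$.

**Theorem 3** *For all $K\ge1$ and $\alpha\ge1$,*

$$\sup_{\mathcal M}\mathbb E\|\check h-h\|^2\le C(\ln n/n)^{2\alpha/(2\alpha+1)}.$$

*Hence $\mathcal R_n(\mathcal M)\asymp(\ln n/n)^{2\alpha/(2\alpha+1)}$ when $K\ge2$ and $\alpha\ge2$.*

In the worst case, then, measuring the covariate only once replaces $n$ by $n/\ln n$ in the classical rate.

The estimator needs $\alpha$, $\Lambda$ and $\varepsilon$. It uses only failures that occur within $2\varepsilon$ of entry, so any further censoring after $T+2\varepsilon$ leaves it unchanged. This covers administrative censoring with a guaranteed minimum follow-up.

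### 3.3 Sharp minimax data-driven estimation

The second estimator uses no parameter of the class. Put $\ell:=\lceil\ln n\rceil$ and $m:=\lceil n^{1/2}\rceil$, and divide $[0,\tau]$ into $\ell$ equal groups. Let $Z$ be the indicator vector of the pair (group of $T$, $V$). Let $W$ be the indicator vector of the pair (group of $Y$, $\Delta$), with $Y=\tau$ as a separate category.

Divide $J$ into $m$ bins $I_i=(x_i,x_i+1/m]$. For each bin form

$$\hat\mu:=\frac mn\sum_lZ_l\Delta_l1\{T_l\le x_i,\ Y_l\in I_i\},\qquad \hat\Psi:=\frac1n\sum_lZ_lW_l^\top1\{T_l\le x_i<Y_l\}.$$

Let $\hat U$ be the matrix whose $k$th row averages $W_l^\top$ over the subjects with $T_l\in I_i$ and $V_l=k$.

For a nonnegative vector $z$ and a matrix $X$ with $K$ columns, write

$$[z]:=\operatorname{diag}(z)+\ell^{-2}\mathrm{Id},\qquad \mathcal L(X,z):=(X^\top[z]^{-1}X)^{-1}X^\top[z]^{-1}.$$

Thus $\mathcal L(X,z)$ is a weighted left inverse of $X$. On $I_i$ define

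$$\hat R_k:=\mathcal L(\hat U^\top,\hat U^\top e_k)^\top,\qquad \hat G_k^+:=\mathcal L(\hat\Psi\hat R_k,\hat\mu),\qquad h^\circ_k:=e_k^\top\hat G_k^+\hat\mu . \tag{6}$$

Set $h^\circ_k:=0$ if (6) is undefined or exceeds $n$ in absolute value.

In (6), the new entrants show how the current state determines the future, through $\hat U$. The futures of earlier entrants then reveal their current states in aggregate, through $\hat\Psi\hat R_k$. Finally, failures are regressed on these states.

It remains to smooth $h^\circ$. We use blockwise shrinkage in the manner of Efromovich and Pinsker (1984). Put $j_0:=0$, $j_1:=\ell^2$ and $j_{s+1}:=\lceil(1+1/\ell)j_s\rceil$ for $s\ge1$. Stop at the first term $j_*\ge\ell n^{1/3}$. The blocks $B=[j_s,j_{s+1})$ partition the integers in $[0,j_*)$. An extra block $B_*:=[j_*,2j_*)$ is used to measure the noise.

Let $\tilde\theta_j:=\int_Jh^\circ\varphi_j$, and let $\tilde\theta_B$ stack these vectors over $j\in B$. Define

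$$\hat d:=\frac n{j_*}|\tilde\theta_{B_*}|^2,\qquad \hat h:=\sum_{B\ne B_*}\Big(1-\frac{|B|\,\hat d}{n|\tilde\theta_B|^2}\Big)_+\sum_{j\in B}\tilde\theta_j\varphi_j . \tag{7}$$

**Theorem 4** *Let Assumption 1 hold, $K\ge1$, $\alpha\ge1$, and $\sum_jj^{2\alpha}|\int_Jh^0\varphi_j|^2<\infty$. Then*

$$\sup_{\mathcal S_n}\mathbb E\|\hat h-h\|^2\le\mathcal P(\alpha,Q)\,(d/n)^{2\alpha/(2\alpha+1)}(1+o(1)).$$

*In particular, $\hat h$ is sharp minimax when $\alpha\ge2$.*

Finally, we examine the role of the Markov property. Enrolment may itself alter the covariate, as it does in a diet intervention. Define $\mathcal M^+$ by (3), but allow a subject with $(T,V)=(t,k)$ to have switching rates that depend on $(t,k)$ as well as on $x$.

**Theorem 5** *If $K\ge2$ and $\alpha\ge1$, then $\mathcal R_n(\mathcal M^+)\asymp n^{-2\alpha/(3\alpha+1)}$.*

This rate is attained by using only the earliest follow-up. Its exponent stays below $2/3$, however smooth the hazard is.

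## 4 The carotene example revisited

Suppose subjects are grouped by $V$ and an LTRC hazard estimator is applied within each group, as Efromovich and Chu (2018) do for the WHEL breast cancer study. By (2), the target in group $k$ is

$$\frac{\int_0^x\nu_k(t)\,e_k^\top P(t,x)h(x)\,dt}{\int_0^x\nu_k(t)\,e_k^\top P(t,x)\mathbf 1\,dt}.$$

This describes the prognostic value of the baseline test. It is a weighted average of all the $h_l(x)$, with weights that depend on the entry times in the particular study.

In the Markov model, Theorems 3 and 4 recover the individual $h_l$ without a second blood sample. Lemma 1 shows that this is generally possible only over the range of entry times, which in WHEL is shorter than the range of follow-up. Theorem 5 is the relevant benchmark for the intervention arm. Our results are asymptotic, and we have not reanalysed the data.

## 5 Proofs

Below, $C$ denotes positive constants that are uniform over the class in question, and $n$ is large. Auxiliary notation is local to each proof.

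We use two standard lower bounds.

- *Assouad's lemma* (Tsybakov 2009, Sect. 2.7). Let the functions $q_j$ have disjoint supports, and let the models have hazards $h^0+\sum\omega_jq_j$, $\omega_j\in\{0,1\}$. If changing one $\omega_j$ changes the law of an observation by at most $C/n$ in Kullback–Leibler divergence, then the minimax risk is at least a constant times $\sum\|q_j\|^2$.
- *The van Trees inequality* (Gill and Levit 1995). In a smooth scalar family with a compactly supported $C^1$ prior density, the Bayes quadratic risk is at least the reciprocal of the sum of the mean Fisher information of the sample and the information of the prior.

### Proof of Lemma 1

Since $S^{-1}\mathbf 1=\mathbf 1$ and $S'\mathbf 1=0$, we have $A\mathbf 1=-(h+c)$. So $A$ has the required form. Differentiation in $y$ shows that $P(t,y)=S(t)\bar P(t,y)S(y)^{-1}$. Also $r(o)=S(y)\bar r(o)$, and (2) gives the claim. □

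### Proof of Theorem 1

Put $u(x):=(a+1-x)_+$. Start from the model

$$h^0=\kappa(\mathbf 1+u^\alpha e_2),\qquad \gamma^0_{kl}=\kappa,\qquad c^0=0,\qquad \nu_k=1/(K\tau).$$

Choose $\kappa>0$ so small that $-A^0_{kk}\le\Lambda/2$ and $\|(h^0)^{(\alpha)}\|^2\le Q/4$.

Every coordinate of $P^0(t,y)\mathbf 1$ equals $e^{-\kappa(y-t)}(1+O(u(t)^{\alpha+1}))$. Therefore $|L_2^0-L_1^0|(t,o)\le C(u(y)^\alpha+u(t)^{\alpha+1})$, and

$$\int(L_2^0-L_1^0)^2(t,o)\,do\le Cu(t)^{2\alpha+1},\qquad t\in J. \tag{8}$$

The $L_k^0$ are bounded above and away from zero on their common support.

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, a small $\epsilon>0$, and $N:=\lfloor(n/\ln n)^{1/(2\alpha+1)}\rfloor$. With $j$ ranging over the integers in $[N^{2\alpha/(2\alpha+1)},N)$, put

$$\rho_j:=\frac{\epsilon N}{\sqrt{nj}},\qquad q:=\sum_j\omega_j\rho_j\psi(Nu-j),\qquad \xi:=\frac q{\kappa u^\alpha}.$$

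Apply Lemma 1 with $S=\mathrm{Id}+\xi e_1(e_2-e_1)^\top$. The new hazard is $h^0+qe_1$, and

$$\|q^{(\alpha)}\|^2\le C\epsilon^2N^{2\alpha+1}n^{-1}\ln N\le C\epsilon^2 .$$

On the $j$th bump,

$$|\xi|+|\xi'|\le CN\rho_j(N/j)^\alpha\le CN(N/n)^{1/2}(N/j)^{\alpha+1/2}\le CN^{3/2-\alpha}.$$

The right side tends to zero because $\alpha\ge2$. Hence all these models belong to $\mathcal M$ if $\epsilon$ is small.

Only $L_1$ changes, and it becomes $L_1^0+\xi(t)(L_2^0-L_1^0)$. By (8), changing $\omega_j$ gives a chi-square divergence of at most $C\rho_j^2\,(j/N)\,N^{-1}\le C/n$. Assouad's lemma now bounds the risk below by a constant times $\sum_j\rho_j^2/N\asymp N\ln n/n$, which has the stated order. □

### Proof of Theorem 2

Define $N_n$ by the first of the following relations. The second then follows by algebra.

$$\frac dn\,\frac{\alpha\pi^{2\alpha}N_n^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=Q,\qquad \frac dn\,\frac{\alpha N_n}{\alpha+1}=\mathcal P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)}. \tag{9}$$

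*Step 1: a least favorable direction.* Fix $x\in J$ and evaluate everything at the anchor. For $q\in\mathbb R^K$ put $s:=\Sigma^{-1}q$. Let $\Xi_x(q)$ be the matrix with rows $\xi_k^\top$, where

$$\xi_k:=s_k\nu_k^{-1}\Phi_k^{-1}(h-h_k\mathbf 1).$$

This matrix is linear in $q$. From $\Phi_k^{-1}\mathbf 1=e_k$ we get $\xi_k^\top\mathbf 1=0$. It follows that $\xi_k^\top h=s_kv_k/\nu_k$, and so $\eta:=q-\Xi_x(q)h=F^{-1}s$. Consequently

$$\sum_k\nu_k\xi_k^\top\Phi_k\xi_k+\eta^\top F\eta=s^\top\Sigma s=q^\top\Sigma^{-1}q. \tag{10}$$

*Step 2: the prior.* We localize as in Golubev and Nussbaum (1990). Consider the form $\int_0^1(\psi^{(\alpha)})^2$ on functions whose derivatives of order less than $\alpha$ vanish at both ends. Let $\psi_1,\psi_2,\dots$ be its orthonormal eigenfunctions. The domain has codimension $\alpha$ in the periodic Sobolev space. By the min–max principle, the $j$th eigenvalue is therefore at most $(\pi(j+\alpha))^{2\alpha}$.

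Fix $\epsilon\in(0,1)$ and a large integer $R$. Divide $J$ into $m:=\lfloor(1-\epsilon)N_n/R\rfloor$ equal cells with left ends $x_i$. Put $\psi_{ij}(x):=\sqrt m\,\psi_j(m(x-x_i))$ on cell $i$, and zero elsewhere. Let $u_{ik}$ be orthonormal eigenvectors of $\Sigma(x_i)$ with eigenvalues $\sigma_{ik}$. Set

$$q:=\sum_{i,k}\sum_{j<R}\theta_{ijk}u_{ik}\psi_{ij},\qquad \theta_{ijk}:=\big[n^{-1}\sigma_{ik}((R/j)^\alpha-1)\big]^{1/2}\zeta_{ijk}.$$

The $\zeta_{ijk}$ are independent with mean zero and variance one. Their common density is $C^1$, is compactly supported, and has Fisher information at most $1+\epsilon$.

Put $S(x):=\mathrm{Id}+\Xi_{x_i}(q(x))$ on cell $i$, and $S:=\mathrm{Id}$ outside $J$. Apply Lemma 1 to $(\bar h,c^0,\Gamma^0,\nu^0)$ with $\bar h:=S^{-1}(h^0+q)$. The resulting hazard is $h^0+q$.

We have $|q|\le Cm^{-\alpha}$ and $|q'|\le Cm^{1-\alpha}$. Since $\alpha\ge2$, the result is a valid model within $1/\ln n$ of the anchor.

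Integration by parts and Bessel's inequality bound the left side of (4) by $\|q^{(\alpha)}\|^2$. This is a sum of $m$ independent terms, each $O(1/m)$. Its mean is at most

$$(1+o(1))\frac dn\,m^{2\alpha+1}\sum_{j<R}(\pi(j+\alpha))^{2\alpha}((R/j)^\alpha-1).$$

By (9), this is below $(1-\epsilon)Q$ when $R$ is large. So the prior probability of $\mathcal S_n$ tends to one.

*Step 3: the Fisher information.* Let a dot denote differentiation in $\theta_{ijk}$. Write $\psi=\psi_{ij}$, and let $\xi_1,\dots,\xi_K,\eta$ be the vectors of Step 1 for $x_i$ and $u_{ik}$. Uniformly on the support of the prior,

$$\dot S=\psi\,\Xi_{x_i}(u_{ik}),\qquad \dot{\bar h}=\psi\,(\eta+o(1)).$$

Duhamel's formula gives

$$\dot{\bar P}(t,y)=-\int_t^y\bar P(t,x)\operatorname{diag}(\dot{\bar h}(x))\bar P(x,y)\,dx=O(m^{-1/2}).$$

For each $o$, the coordinates of $\bar r(o)$ are either all zero or all bounded away from zero. Differentiating $L=S\bar P\bar r$ therefore gives the score

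$$\psi(T)\Big[\frac{\xi_V^\top L^0}{L_V^0}+o(1)\Big]+\Delta\psi(Y)\Big[\frac{e_V^\top P^0(T,Y)\eta}{e_V^\top P^0(T,Y)h^0(Y)}+o(1)\Big]+O(m^{-1/2}),$$

where $L^0=L^0(T,(Y,\Delta))$.

The density of an observation is $1+o(1)$ times the anchor density. The product of the two leading terms has mean $O((\int|\psi|)^2)=O(1/m)$. By continuity, their second moments equal the two terms on the left of (10), up to $o(1)$. So one observation has information $\sigma_{ik}^{-1}+o(1)$.

*Step 4: conclusion.* Apply the van Trees inequality to each $\theta_{ijk}$, conditionally on the others. By Bessel's inequality, the Bayes risk is at least

$$\frac{1+o(1)}{1+\epsilon}\sum_{i,k}\frac{\sigma_{ik}}n\sum_{j<R}\big(1-(j/R)^\alpha\big)=\frac{1-\epsilon}{1+\epsilon}\,\frac dn\,\frac{\alpha N_n}{\alpha+1}\big(1+O(1/R)+o(1)\big).$$

Any estimator can be truncated to within $Cm^{-\alpha}$ of $h^0$ without increasing its loss on the support of the prior. The models outside $\mathcal S_n$ then contribute $o(m^{-2\alpha})$ to its Bayes risk. Let $n\to\infty$, then $R\to\infty$, then $\epsilon\to0$, and use (9). □

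### Proof of Theorem 3

It suffices to treat one window. Every bin that can occur has length at least $N^{-\alpha}/(C\ln^2n)\ge n^{-1/2}$. By Chernoff's bound, with probability at least $1-1/n$, every such bin $\beta$ contains at least $n\nu_*|\beta|/2$ entrants of each state, and the same holds for the pilot interval.

The loss is bounded, so we may condition on values of all the $(T_l,V_l)$ that have this property. Steps 1–3 apply to both uses of the basic step.

*Step 1: factorization.* Let the $k$th row of $\Theta(y)$ be the average of $e_k^\top P(T_l,y)$ over pilot subjects with $V_l=k$. Then $\Theta(y)=\Theta(s)P(s,y)$.

The matrix $\Theta(s)$ is substochastic, and its diagonal entries are at least $e^{-\Lambda\varepsilon}>3/4$. Hence $D:=\Theta^{-1}$ is bounded and Lipschitz on the window, uniformly over $\mathcal M$.

The measure $\mathbb E\mathbb F_n$ has density $f:=\Theta h$, and

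$$h=Df,\qquad L(t,(y,1))=D(t)f(y)\quad\text{for }y>t. \tag{11}$$

Put $f_i:=(\Pi_i-\Pi_{i-1})f$ and $\xi_i:=\hat f_i-f_i$.

*Step 2: few intervals are unstable.* We use a determinant argument familiar from stochastic regression (Lai and Wei 1982). For a positive semidefinite matrix $X$, $\det(\mathrm{Id}+X)\ge1+\operatorname{tr}X$. Therefore

$$\det\Big(H_{iI}+\int_I\hat f_i\hat f_i^\top\Big)\ge\Big(1+\int_I\lambda_i\Big)\det H_{iI}.$$

Multiply these inequalities over the intervals, from right to left. Since $\|\hat f_i\|^2\le Kn$, we obtain

$$\sum_I\ln\Big(1+\int_I\lambda_i\Big)\le K\ln(1+n\|\hat f_i\|^2)\le C\ln n.$$

So, for every pilot sample,

$$\#\{I\text{ not good}\}\le C\ln n,\qquad \sum_{I\text{ good}}\int_I\lambda_i\le C\ln n. \tag{12}$$

Next we show that

$$\mathbb E\|\xi_i\|^2\le CN^{i+1}/n. \tag{13}$$

We have $\|\xi_i\|^2\le\sum_\beta|\beta|^{-1}|\mathbb F_n(\beta)-\int_\beta f|^2$, where $\beta$ runs over the parts of level $i$. For a fixed $\beta$, the binomial fourth moment shows that the summand has second moment at most $C/n^2$. The first family is nonrandom and has $\alpha N^{i+1}$ parts, which gives (13) for it.

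For the second family, let $X_\Omega$ be the contribution that cell $\Omega$ would make if it were selected. Then $(\mathbb EX_\Omega^2)^{1/2}\le CN^i\ln^2n/n$. By (12), at most $C\ln n$ cells are selected. The Cauchy–Schwarz inequality gives

$$\mathbb E\|\xi_i\|^2\le C(\ln n)^{1/2}\Big(\sum_\Omega\mathbb EX_\Omega^2\Big)^{1/2}\le CN^{i+1/2}(\ln n)^{5/2}/n,$$

and (13) follows again.

*Step 3: bias and variance.* Let $\mathbb E'$ also condition on the pilot sample. On each bin, let the $k$th row of $\bar D$ be the average of $e_k^\top D(T_l)$ over the bin's entrants in state $k$. Then $|\bar D-D|\le CN^{-\alpha}$.

The operators $\Pi_i-\Pi_{i-1}$ are mutually orthogonal projections that act interval by interval. Hence (11) gives, for $t\in I$,

$$\mathbb E'\tilde h(t)=\bar D(t)\sum_ig_i(t),\qquad g_i(t):=\Big(\int_{y>I}f_i\hat f_i^\top dy\Big)w_i(t).$$

The definition of $H_{iI}$ yields the identities

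$$g_i-f_i=\xi_i-n^{-1}w_i-\Big(\int_{y>I}\xi_i\hat f_i^\top dy\Big)w_i,$$

$$\lambda_i(t)=n^{-1}|w_i(t)|^2+\int_{y>I}(w_i(t)^\top\hat f_i(y))^2dy.$$

It follows that

$$|g_i-f_i|^2\le3|\xi_i|^2+3(n^{-1}+\|\xi_i\|^2)\lambda_i,\qquad \int b(t,y)^2dy\le\sum_i\lambda_i(t). \tag{14}$$

Because $\bar D$ is constant on bins,

$$\int_I(\mathbb E'\tilde h-h)=\sum_i\int_I\bar D\,(g_i-f_i)+\int_I(\bar D-D)f.$$

On $I$, the function $g_i$ is a constant matrix times $\hat f_i$. So for $i\ge1$, $g_i-f_i$ has mean zero on each part of level $i-1$. On such a part, $\bar D$ oscillates by at most $CN^{-i}$. The $i$th term is therefore at most $CN^{-i}\int_I|g_i-f_i|$ in norm, and this also holds for $i=0$.

Combining this with (12)–(14), we get

$$\mathbb E\sum_{I\text{ good}}\frac1{|I|}\Big|\int_I(\mathbb E'\tilde h-h)\Big|^2\le CN^{-2\alpha}+C\ln n\sum_iN^{-2i}\frac{N^{i+1}}n\le C\Big(N^{-2\alpha}+\frac{N\ln n}n\Big). \tag{15}$$

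Under $\mathbb E'$, the values of $\tilde h_k$ on different bins are independent. Failure densities are at most $\Lambda$, so (14) gives

$$\operatorname{Var}'\tilde h_k(t)\le\frac C{n|\beta|}\sum_i\lambda_i(t)\qquad\text{for $t$ in the bin }\beta. \tag{16}$$

*Step 4: the polynomial fit.* On a cell $\Omega$, let $\Pi$ average over each good interval and vanish elsewhere. For polynomials $p$ of degree less than $\alpha$,

$$\|p\|_\Omega\le C\|\Pi p\|_\Omega. \tag{17}$$

For an accepted cell, this follows by scaling, since $\alpha$ vanishing averages force $\alpha$ roots. In any other cell, (12) shows that the good intervals cover at least half of $\Omega$. By Remez's inequality they carry a fixed fraction of $\|p\|_\Omega$. Averaging changes $p$ there by at most $C\|p\|_\Omega/\ln^2n$ in norm, which proves (17).

Let $\Pi'$ be the orthogonal projection onto the space of functions $\Pi p$. The fitted polynomial $\hat p$ satisfies $\Pi\hat p=\Pi'\tilde h$. Comparing it with a Taylor polynomial of $h$ and using (17), we obtain

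$$\|\hat p-h\|_\Omega\le C\big(N^{-\alpha}\|h^{(\alpha)}\|_\Omega+\|\Pi(\mathbb E'\tilde h-h)\|_\Omega+\|\Pi'(\tilde h-\mathbb E'\tilde h)\|_\Omega\big).$$

By (17), unit vectors in the range of $\Pi'$ are bounded pointwise by $CN^{1/2}$. So (16) bounds the conditional second moment of the last term by $CNn^{-1}\sum_i\int\lambda_i$, with the integral taken over the good intervals of $\Omega$.

Sum over the cells and use (3), (12) and (15). The risk is at most $C(N^{-2\alpha}+N\ln n/n)$, as required. □

### Proof of Theorem 4

We write $\tilde O(\cdot)$ for a bound that holds up to a power of $\ln n$, uniformly over bins and over $\mathcal S_n$.

*Step 1: population quantities.* Fix a bin. Define the matrices $G$ and $U$ and the vector $\bar h$ by

$$G:=\mathbb E\big[Z\,1\{T\le x_i<Y\}\,e_{M(x_i)}^\top\big],\qquad U:=\int L(x_i,o)W(o)^\top do,\qquad \bar h:=m\int_{I_i}P(x_i,y)h(y)\,dy.$$

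The Markov property gives

$$\mathbb E\hat\Psi=GU,\qquad \mu:=\mathbb E\hat\mu=G\bar h.$$

As a step function, $\bar h$ satisfies $\|\bar h-h\|=O(1/m)$, because $\|h'\|\le C$. Also, the laws $L_k(t,\cdot)$ and $L_k(x_i,\cdot)$ differ by $O(1/m)$ in total variation for $t\in I_i$.

We claim that

$$G^\top[\mu]^{-1}G\succeq F(x_i)-o(1)\mathrm{Id},\qquad U[U^\top e_k]^{-1}U^\top\succeq\Phi_k(x_i)-o(1)\mathrm{Id}. \tag{18}$$

For a unit vector $w$ and any vector $\phi$,

$$w^\top G^\top[\mu]^{-1}Gw\ge2\phi^\top Gw-\phi^\top[\mu]\phi .$$

Let $\phi$ consist of the values of $e_k^\top P^0(t,x_i)w\,/\,e_k^\top P^0(t,x_i)h^0(x_i)$ at one point $t\le x_i$ of each category of $Z$. Use zero if the category has no such point.

These functions of $t$ are bounded and equicontinuous, and the model tends to the anchor uniformly. The ridge term contributes $O(1/\ell)$. So the right side equals $w^\top F(x_i)w+o(1)$.

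The second part of (18) follows in the same way. There we use the values of $w^\top L^0(x_i,o)/L^0_k(x_i,o)$, $y>x_i$, on the categories of $W$.

Put $G^+:=\mathcal L(G,\mu)$ and $R_k:=\mathcal L(U^\top,U^\top e_k)^\top$. By (18), both exist and are $\tilde O(1)$.

*Step 2: linearization.* Let $p_{ik}:=\mathbb P(T\in I_i,V=k)$, and let $n_{ik}$ be the corresponding count. By Bernstein's inequality, with probability at least $1-n^{-5}$ the following bounds hold in all bins:

$$\hat\Psi-GU=\tilde O(n^{-1/2}),\qquad |\hat\mu-\mu|+|\hat U-U|+\Big|\frac{n_{ik}}{np_{ik}}-1\Big|=\tilde O(n^{-1/4}).$$

On this event, (18) and the ridge imply that $\hat R_k-R_k$ and $\hat G_k^+-G^+$ are $\tilde O(n^{-1/4})$. Since $\hat U\hat R_k=\mathrm{Id}$ and $\hat G_k^+\hat\Psi\hat R_k=\mathrm{Id}$,

$$\begin{aligned}h_k^\circ-\bar h_k&=e_k^\top\hat G_k^+\big[\hat\mu-\mu+G(\hat U-U)\hat R_k\bar h-(\hat\Psi-GU)\hat R_k\bar h\big]\\&=e_k^\top G^+(\hat\mu-\mu)+e_k^\top(\hat U-U)R_k\bar h+\tilde O(n^{-1/2}).\end{aligned}$$

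Define two random vectors, using in each case the quantities of bin $i$:

$$u:=\Delta\,1\{T\le x_i\}\,G^+Z\quad\text{if }Y\in I_i,\qquad u':=e_V\,\frac{W^\top R_V\bar h-\bar h_V}{mp_{iV}}\quad\text{if }T\in I_i.$$

They are zero when $Y$, respectively $T$, lies in no bin. Both are $\tilde O(1)$.

Let $\bar\varphi_j$ be $\varphi_j$ averaged over the bins, and put $X_j:=\bar\varphi_j(Y)u+\bar\varphi_j(T)u'$. Let $\zeta_j$ be the sample mean of $X_j-\mathbb EX_j$, and let $\theta_j:=\int_Jh\varphi_j$.

Replacing $n_{ik}$ by $np_{ik}$ and centering the second term each cost $\tilde O(n^{-1/2})$. Off the good event we use $|h^\circ_k|\le n$. We conclude that

$$\tilde\theta_j=\theta_j+\zeta_j+\rho_j,\qquad \mathbb E\sum_j|\rho_j|^2=\tilde O(1/n). \tag{19}$$

*Step 3: the noise level.* On $I_i$ put

$$\sigma^2:=m\,\mathbb E|u|^21\{Y\in I_i\}+m\,\mathbb E|u'|^21\{T\in I_i\},$$

and let $d_n:=\int_J\sigma^2$.

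The first term equals $\operatorname{tr}(G^+\operatorname{diag}(\mu)G^{+\top})$, which is at most $\operatorname{tr}(G^\top[\mu]^{-1}G)^{-1}$. Since $G^+\mu=\bar h$, the Cauchy–Schwarz inequality bounds it below by $|\bar h|^2/\mathbf 1^\top\mu$.

Since $UR_k=\mathrm{Id}$, the second term is at most

$$\sum_k\frac{\bar h^\top(U[U^\top e_k]^{-1}U^\top)^{-1}\bar h-\bar h_k^2}{mp_{ik}}+\tilde O(1/m).$$

By (5) and (18),

$$C^{-1}\le d_n\le d+o(1). \tag{20}$$

Now fix a block $B$, possibly $B_*$. The variable $T$ has a bounded density, and so does $(T,Y)$ on $\{\Delta=1\}$. Hence the second moment matrix of the stacked vector $X_B$ has operator norm $\tilde O(1)$. In particular, $|\mathbb EX_B|^2=\tilde O(1)$.

Also,

$$\mathbb E|X_j|^2=\int_J\varphi_j^2\sigma^2+2\iint_{J^2}\varphi_j(t)\varphi_j(y)\chi(t,y)\,dt\,dy+\tilde O(j/m),$$

where $\chi:=m^2\,\mathbb E[u^\top u'1\{T\in I_i,Y\in I_{i'}\}]$ on $I_i\times I_{i'}$. Both $\sigma^2$ and $\chi$ are $\tilde O(1)$.

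Use $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ for $j\ge1$, and apply Bessel's inequality to $\sigma^2$ and $\chi$. Since $j_*^{3/2}/m=\tilde O(1)$, this gives

$$n\,\mathbb E|\zeta_B|^2=|B|d_n+\tilde O(|B|^{1/2}).$$

Moreover,

$$\operatorname{Var}(n|\zeta_B|^2)\le n^{-1}\mathbb E|X_B-\mathbb EX_B|^4+2\operatorname{tr}\big[(\operatorname{Cov}X_B)^2\big]=\tilde O(|B|).$$

Put $s_B^2:=|B|d_n/n$. The last two displays, the lower bound in (20) and the operator norm bound show that, for every fixed unit vector $e$,

$$\mathbb E(|\zeta_B|-s_B)^2+\mathbb E(e^\top\zeta_B)^2=\tilde O(1/n). \tag{21}$$

*Step 4: shrinkage.* The map $\mathcal T(y,s):=(1-s^2/|y|^2)_+\,y$ is 2-Lipschitz in each argument. If $\zeta\perp\theta$ and $|\zeta|=s$, then

$$|\mathcal T(\theta+\zeta,s)-\theta|^2=\frac{s^2|\theta|^2}{s^2+|\theta|^2}=\min_\lambda\big[\lambda^2s^2+(1-\lambda)^2|\theta|^2\big].$$

Let $e$ be the direction of $\theta_B$, chosen arbitrarily if $\theta_B=0$. Projecting and rescaling $\zeta_B$ gives a vector orthogonal to $e$ of length $s_B$. Its distance from $\zeta_B$ is at most $2|e^\top\zeta_B|+\big||\zeta_B|-s_B\big|$.

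The estimator (7) applies $\mathcal T(\cdot,\hat s_B)$ to $\tilde\theta_B$, where $\hat s_B^2:=|B|\hat d/n$. These levels satisfy

$$\sum_{B\ne B_*}(\hat s_B-s_B)^2=(|\tilde\theta_{B_*}|-s_{B_*})^2 .$$

There are $O(\ell^2)$ blocks, and $\sum_{j\ge j_*}|\theta_j|^2\le Cj_*^{-2\alpha}$. So (19), (21) and Minkowski's inequality give, for any weights $\lambda_B$,

$$(\mathbb E\|\hat h-h\|^2)^{1/2}\le\Big(\sum_{B\ne B_*}\big[\lambda_B^2s_B^2+(1-\lambda_B)^2|\theta_B|^2\big]\Big)^{1/2}+\tilde O(n^{-1/2})+Cj_*^{-\alpha}.$$

The last two terms are $o(n^{-\alpha/(2\alpha+1)})$.

For $B=[j_s,j_{s+1})$ take $\lambda_B:=(1-(j_s/N_n)^\alpha)_+$. The first block has weight one and no bias. The tail of the anchor's Sobolev series beyond $j_1$ tends to zero. By (4) and (20), the sum above is therefore at most

$$(1+o(1))\Big[\frac{dN_n}n\int_0^1(1-x^\alpha)^2dx+\frac Q{(\pi N_n)^{2\alpha}}\Big]=(1+o(1))\,\frac dn\,\frac{\alpha N_n}{\alpha+1}.$$

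Relation (9) completes the proof. □

### Proof of Theorem 5

Put $N:=\lceil n^{1/(3\alpha+1)}\rceil$ and $w:=1/(\alpha N^\alpha)$.

*Upper bound.* Divide $[a-w,a+1]$ into bins of length $w$. For a bin in $J$, take the state-$k$ entrants of the preceding bin. Let $\tilde h_k$ be $w^{-1}$ times the fraction of them who fail in the given bin.

Condition on the entries, as in the proof of Theorem 3. The values of $\tilde h_k$ on different bins are independent, with variances at most $C/(nw^2)$. Their means are within $Cw$ of the bin averages of $h_k$.

Divide $J$ into $N$ equal cells and each cell into $\alpha$ equal intervals. On each cell, take the polynomial of degree less than $\alpha$ that has the same interval averages as $\tilde h_k$, and truncate it to $[0,\Lambda]$. By (17), the MISE is at most

$$C\big(N^{-2\alpha}+w^2+N/(nw)\big)\le Cn^{-2\alpha/(3\alpha+1)}.$$

*Lower bound.* Take $c=0$, uniform $\nu$, and $\kappa:=\Lambda/5$. States $3,\dots,K$ are isolated and have hazard $\kappa$. With $\psi$ as in the proof of Theorem 1, put

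$$q(x):=\epsilon w\sum_{j=0}^{N-1}\omega_j\psi(N(x-a)-j),\qquad h_1:=2\kappa+q,\qquad h_2:=\kappa+q .$$

Consider a subject who enters at time $t$ in state 1 or 2. The probability $p(x)$ of being in state 1, given survival to $x$, solves

$$p'=\gamma_{21}(1-p)-\gamma_{12}\,p-\kappa p(1-p). \tag{22}$$

Let $p^0$ be the solution for $\gamma_{12}=\gamma_{21}=\kappa$. Define

$$p:=p^0-\kappa^{-1}q(x)\min\big(1,(x-t)/w\big),\qquad z:=p'-\kappa(1-2p)+\kappa p(1-p).$$

Then $|z|\le C\epsilon$. The function $p$ has the right initial value, and it solves (22) with $\gamma_{21}=\kappa+z$ and $\gamma_{12}=\kappa-z$. For small $\epsilon$, these rates define a model in $\mathcal M^+$.

The observable hazard of this subject is

$$h_2+\kappa p=\kappa+\kappa p^0+q(x)\big(1-(x-t)/w\big)_+ .$$

Changing one $\omega_j$ alters it by at most $Cw$, on a set of pairs $(t,x)$ of area at most $w/N$. The observable hazards are at least $\kappa/2$. So the Kullback–Leibler divergence is at most a constant times their integrated squared difference, which is at most $Cw^3/N\le C/n$. Assouad's lemma gives a lower bound of order $w^2\asymp n^{-2\alpha/(3\alpha+1)}$. □
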